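# A Short Proof of the Gridge Convergence Rate in Gaussian Weighted $L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozarev proved that greedy approximation by ridge functions in the Gaussian weighted $L^2$ of the plane has error $O(\log^{-r}N)$ after $N$ steps, provided that the best approximations by polynomials of degree $n$ are $O(n^{-r})$, $r>0$. We give a short self-contained proof, based on integration by parts, the Pythagorean theorem and the pigeonhole principle. The same proof covers every dimension $d\ge2$.

## Introduction

The purpose of this paper is an elementary proof of the main theorem of Kozarev [4], which bounds the error of the greedy ridge ("gridge") algorithm in a Gaussian weighted norm. The algorithm is known as projection pursuit in statistics [2], and its analogue in signal processing is matching pursuit [8]. Jones [3] proved its convergence. Maiorov, Oskolkov and Temlyakov [7] estimated its rate on the unit ball. Kozarev adapted their method to the Gaussian weight in the plane, and higher dimensions are left open in [4].

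The proof in [4], the only earlier one known to us, has four main parts. It represents a function by integrals of Hermite ridge polynomials, using a theorem of Petrushev and spherical harmonics. It then averages the error over all directions and compares two quadratic forms by Fourier series. Next, Abel summation gives a nonlinear recursion for the errors. Finally, the recursion is solved by an estimation lemma quoted from [7].

We need none of these parts. The first two are replaced by one observation: if a function has small inner products with all ridge functions of norm one, then the leading term of its best polynomial approximant is small, and can be deleted at little cost. The last two are replaced by looking at a single step of the algorithm, the one that gains least.

Several ingredients are borrowed. The formula for the best ridge approximant in a fixed direction is found in [2] and [4]. The fact that a greedy step cannot increase the distance to the polynomials of a given degree is taken from [4], which follows [7]; we prove it directly. Integration by parts against Rodrigues' formula is classical. Choosing a step of small gain is the energy increment argument familiar from regularity lemmas; see [6] for a Hilbert space version.

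The Appendix, which the proof does not use, shows that the logarithmic rate cannot be improved. We have not consulted Kozarev's later article [5], and we claim no priority for this complement or for the case $d>2$.

## Preliminaries

Let $d\ge2$ and $\rho(\mathbf x)=e^{-\pi|\mathbf x|^2}$. This weight has integral $1$ over $\mathbf R^d$ and over every hyperplane through the origin. We write $L^2$ for the space $L^2(\mathbf R^d,e^{-\pi|\mathbf x|^2})$ of complex-valued functions, with
$$\langle f,g\rangle=\int_{\mathbf R^d}f\,\overline g\,\rho\,d\mathbf x,\qquad \|f\|^2=\langle f,f\rangle .$$
Let $\mathcal P_n$ be the space of polynomials of total degree at most $n$, with $\mathcal P_{-1}=\{0\}$, and put
$$E_n(g)=\min_{p\in\mathcal P_n}\|g-p\| .$$
In particular, $E_{-1}(g)=\|g\|$.

For a unit vector $\boldsymbol\theta$, let $D_{\boldsymbol\theta}$ be the subspace of functions in $L^2$ that depend only on $\mathbf x\cdot\boldsymbol\theta$. The dictionary $D$ of ridge functions is the union of these subspaces. The orthogonal projection onto $D_{\boldsymbol\theta}$ integrates out the remaining variables:
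$$P_{\boldsymbol\theta}g(\mathbf x)=\int_{\boldsymbol\theta^\perp}g\big((\mathbf x\cdot\boldsymbol\theta)\boldsymbol\theta+\mathbf y\big)\rho(\mathbf y)\,d\mathbf y. \tag{1}$$
Indeed, $\rho(t\boldsymbol\theta+\mathbf y)=e^{-\pi t^2}\rho(\mathbf y)$ for $\mathbf y\perp\boldsymbol\theta$. So the right side of (1) belongs to $D_{\boldsymbol\theta}$ by the Cauchy–Schwarz inequality, and its difference from $g$ is orthogonal to $D_{\boldsymbol\theta}$ by Fubini's theorem. Formula (1) shows that $P_{\boldsymbol\theta}$ maps $\mathcal P_n$ into $\mathcal P_n$.

Put
$$\delta(g)=\max_{|\boldsymbol\theta|=1}\|P_{\boldsymbol\theta}g\|.$$
The maximum exists because the rotations form a compact group acting continuously on $L^2$. Since $\langle g,W\rangle=\langle P_{\boldsymbol\theta}g,W\rangle$ for $W\in D_{\boldsymbol\theta}$, we have
$$|\langle g,W\rangle|\le\delta(g)\|W\|,\qquad W\in D. \tag{2}$$

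The gridge algorithm starts with $f_0=f$. Given $f_j$, it chooses any $g_{j+1}\in D$ nearest to $f_j$ and sets $f_{j+1}=f_j-g_{j+1}$. The $N$-th approximant is
$$G_N(f)=g_1+\dots+g_N=f-f_N .$$
The squared distance from $f_j$ to $D_{\boldsymbol\theta}$ is $\|f_j\|^2-\|P_{\boldsymbol\theta}f_j\|^2$. Hence $g_{j+1}=P_{\boldsymbol\theta_j}f_j$ for a direction $\boldsymbol\theta_j$ at which $\delta(f_j)$ is attained, and
$$f_{j+1}=(I-P_{\boldsymbol\theta_j})f_j,\qquad \|f_{j+1}\|^2=\|f_j\|^2-\delta(f_j)^2. \tag{3}$$

## Leading Term Analysis in $L^2(\mathbf R^d,e^{-\pi|\mathbf x|^2})$

**Theorem 1.** *Let $d\ge2$ and $f\in L^2(\mathbf R^d,e^{-\pi|\mathbf x|^2})$. For every choice of minimizers in the algorithm and all integers $n\ge0$, $N\ge1$,*
$$\|f-G_N(f)\|^2\le E_n(f)^2+\frac{2d^{\,n}}{N}\,\|f\|^2. \tag{4}$$
*In particular, if $r>0$ and $E_n(f)=O(n^{-r})$ as $n\to\infty$, then*
$$\|f-G_N(f)\|=O(\log^{-r}N),\qquad N\to\infty .$$

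**Remark.** For $d=2$ the last assertion is Theorem 1 of [4]. The proof uses one lemma, which bounds the cost of lowering the degree of a polynomial approximant by one. It plays the role of Lemmas 1, 3 and 4 of [4].

**Lemma 1.** *For every $g\in L^2$ and $k\ge0$,*
$$E_{k-1}(g)^2\le E_k(g)^2+d^{\,k}\,\delta(g)^2 .$$

**Proof.** Fix a unit vector $\boldsymbol\theta$, let $\partial_{\boldsymbol\theta}$ denote the derivative in that direction, and put
$$W=(-1)^k\rho^{-1}\,\partial_{\boldsymbol\theta}^k\rho .$$
This is a real polynomial in $\mathbf x\cdot\boldsymbol\theta$ with leading term $(2\pi\,\mathbf x\cdot\boldsymbol\theta)^k$, so $W\in D\cap\mathcal P_k$.

If $p\in\mathcal P_k$ and $q$ is its homogeneous part of degree $k$, then $\partial_{\boldsymbol\theta}^kp$ is the constant $k!\,q(\boldsymbol\theta)$. Integrating by parts $k$ times gives
$$\langle p,W\rangle=\int_{\mathbf R^d}(\partial_{\boldsymbol\theta}^kp)\,\rho\,d\mathbf x=k!\,q(\boldsymbol\theta). \tag{5}$$
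The choice $p=W$ shows that $\|W\|^2=k!\,(2\pi)^k$.

Now take for $p$ the orthogonal projection of $g$ onto $\mathcal P_k$. Then $\langle p,W\rangle=\langle g,W\rangle$, and (2) and (5) yield
$$|q(\boldsymbol\theta)|^2\le\frac{(2\pi)^k}{k!}\,\delta(g)^2 .$$
This holds for every unit vector $\boldsymbol\theta$, and $q$ is homogeneous. Therefore
$$\|q\|^2\le\frac{\delta(g)^2}{k!}\int_{\mathbf R^d}(2\pi|\mathbf x|^2)^k\rho\,d\mathbf x
=\delta(g)^2\prod_{i=1}^k\frac{d+2(i-1)}{i}\le d^{\,k}\,\delta(g)^2 .$$
Here the integral is found by differentiating $\int e^{-\pi s|\mathbf x|^2}d\mathbf x=s^{-d/2}$ $k$ times at $s=1$, and each factor is at most $d$ because $d\ge2$.

Finally, $p-q\in\mathcal P_{k-1}$ and $g-p\perp q$, so
$$E_{k-1}(g)^2\le\|g-p+q\|^2=E_k(g)^2+\|q\|^2. \qquad\blacksquare$$

**Proof of the Theorem.** Adding the inequalities of Lemma 1 for $k=0,\dots,n$ and using $1+d+\dots+d^{\,n}\le2d^{\,n}$, we get
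$$\|g\|^2\le E_n(g)^2+2d^{\,n}\,\delta(g)^2,\qquad g\in L^2. \tag{6}$$

The operator $I-P_{\boldsymbol\theta_j}$ has norm at most one and maps $\mathcal P_n$ into itself. Thus, for every $p\in\mathcal P_n$,
$$E_n(f_{j+1})\le\|(I-P_{\boldsymbol\theta_j})(f_j-p)\|\le\|f_j-p\| .$$
Hence $E_n(f_{j+1})\le E_n(f_j)$, and so $E_n(f_j)\le E_n(f)$ for all $j$.

By (3), the norms $\|f_j\|$ do not increase and $\sum_{j=0}^{N-1}\delta(f_j)^2\le\|f\|^2$. Choose $j<N$ with $\delta(f_j)^2\le\|f\|^2/N$ and apply (6) to $f_j$:
$$\|f_N\|^2\le\|f_j\|^2\le E_n(f)^2+\frac{2d^{\,n}}{N}\,\|f\|^2 .$$
This is (4).

If $E_n(f)=O(n^{-r})$, take $n=\lfloor\frac12\log_dN\rfloor$. The first term in (4) is then $O(\log^{-2r}N)$, and the second is at most $2\|f\|^2/\sqrt N$. $\blacksquare$

## Appendix

The following example shows that the shorter argument loses nothing in the order of convergence. It is built from harmonic polynomials. Donoho and Johnstone [1] identified harmonic functions as unfavourable for ridge approximation with the Gaussian weight.

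**Proposition 1.** *For every $d\ge2$ and $r>0$ there is a complex-valued $f\in L^2$ with $E_n(f)=O(n^{-r})$ such that, for every choice of minimizers and all $N\ge2$,*
$$\|f-G_N(f)\|\ge(4\log_2N)^{-r}-\frac{\|f\|}{\sqrt N}.$$

**Proof.** Let $u_k(\mathbf x)=(\pi^k/k!)^{1/2}(x_1+ix_2)^k$. Polar coordinates in the $(x_1,x_2)$-plane show that $\|u_k\|=1$ and $u_k\perp\mathcal P_{k-1}$. In particular, the $u_k$ are orthonormal.

Let $W$ be as in the proof of Lemma 1. By (1), $P_{\boldsymbol\theta}u_k$ is a polynomial in $\mathbf x\cdot\boldsymbol\theta$ of degree at most $k$, whose coefficient of degree $k$ is $u_k(\boldsymbol\theta)$. It therefore differs from $(2\pi)^{-k}u_k(\boldsymbol\theta)W$ by an element of $\mathcal P_{k-1}$. By (5),
$$\|P_{\boldsymbol\theta}u_k\|^2=\langle u_k,P_{\boldsymbol\theta}u_k\rangle=\frac{k!}{(2\pi)^k}\,|u_k(\boldsymbol\theta)|^2\le2^{-k}.$$
Thus $\delta(u_k)\le2^{-k/2}$.

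Put $f=\sum_{m\ge0}2^{-mr}u_{2^m}$. Then
$$E_n(f)^2\le\sum_{2^m>n}4^{-mr}=O(n^{-2r}).$$
Given $N\ge2$, let $k$ be the power of two with $2\log_2N\le k<4\log_2N$. Then $\langle f,u_k\rangle=k^{-r}$ and $\delta(u_k)\le1/N$. Since $\|g_{j+1}\|=\delta(f_j)$, relation (3) and the Cauchy–Schwarz inequality give $\sum_{j=1}^N\|g_j\|\le\sqrt N\,\|f\|$. By (2),
$$\|f-G_N(f)\|\ge|\langle f-G_N(f),u_k\rangle|\ge k^{-r}-\delta(u_k)\sum_{j=1}^N\|g_j\|\ge(4\log_2N)^{-r}-\frac{\|f\|}{\sqrt N}. \qquad\blacksquare$$
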